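# A Short Proof of the HardFlow Suboptimality Bound via Trajectory Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract—**A flow-matching sampler can be steered into a prescribed set by solving an optimal control problem with a terminal constraint. The HardFlow framework of Li, Alim, and Azizan replaces this problem by a sequence of one-step problems, and its main theorem bounds the resulting loss. The original proof uses exact and proxy value functions, a comparison inequality for Bellman operators, a backward error recursion, and uniform residual estimates. In this paper, we prove the theorem under the same assumptions with one Lipschitz estimate and one telescoping sum. The proof follows a single number, the difference between the predicted total costs of two trajectories, and gives a slightly smaller bound. Two examples show that the factor 2 in the theorem is optimal and that its assumption on optimal successor states cannot be dropped.

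**Index Terms—**Flow matching, constrained sampling, model predictive control, suboptimality bounds.

## I. Introduction

Flow-matching models [2] generate samples by integrating a learned velocity field. When the output must satisfy hard constraints, one can add a control to this field and minimize a terminal cost plus the control energy. Optimizing all controls jointly is expensive. Li, Alim, and Azizan [1] therefore use model predictive control (MPC), choosing one control at a time and evaluating the cost and constraints at a prediction of the final sample. Their main theorem [1, Theorem 1] bounds the excess cost of this scheme.

Their proof controls the error of a proxy value function over entire sets of states. The theorem, however, concerns only two trajectories, and these can be compared directly. Give each trajectory a running score, equal to the control cost spent so far plus the cost of its predicted final sample. After the first step, the MPC score is no larger than that of the optimal trajectory. Each later step increases the difference by a bounded amount, and the final difference is the excess cost.

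Our contributions are the following.

- We give a short, self-contained proof of [1, Theorem 1]. The whole argument is in Appendix A and invokes no auxiliary proposition.
- We improve the bound slightly. Where [1] has twice the larger of two constants, we obtain their sum.
- We show that the factor 2 cannot be lowered, and that the bound fails without the assumption of [1] on optimal successor states.

## II. Related Work

We first describe the closest results for generative models, and then the sources of the proof technique.

**Receding-horizon sampling.** To our knowledge, the argument in [1] is the only previous proof of the theorem. Table I compares it with ours. Webber et al. [3] show, without terminal constraints, that one-step control is optimal when the proxy is the exact value function. Giaretta et al. [4] develop a receding-horizon scheme for constrained stochastic diffusion sampling. Khalafi et al. [5] bound the loss of multi-step receding-horizon schemes under affine dynamics, convexity, and a uniform Slater condition. The theorem studied here assumes none of these three properties.

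**Performance of greedy policies.** Loss bounds for policies that are greedy with respect to an inexact value function are classical; see Singh and Yee [6] and Williams and Baird [7]. The closest technique is that of Xie and Jiang [8, Theorem 2]. For discounted Markov decision processes, they telescope along two policies and bound the difference in return by average Bellman errors. The same cancellation underlies potential-based reward shaping [9] and rotated stage costs in economic MPC [10].

Telescoping along two trajectories is therefore a known idea. The sum along the MPC trajectory and the two scalar bounds defining $\Gamma_i$ below also appear in [1]. Our simplification is to apply a single estimate directly to the transitions of both trajectories, so that Bellman errors need not be introduced or bounded.

**Table I.** Ingredients of the two proofs.

| Task | Proof in [1] | This paper |
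|---|---|---|
| Objects tracked | Two families of value functions and the Bellman residuals | One scalar sequence |
| Handling the optimum | Bellman recursion and an operator comparison inequality | Replacing tails of a trajectory |
| Accumulating errors | A forward sum and a backward recursion of suprema | A forward sum |
| One-step analysis | Separate upper and lower bounds on a minimized residual | One Lipschitz estimate and completing a square |

## III. Background

Let $v_t^\theta:\mathbb R^d\to\mathbb R^d$ be a learned velocity field with differentiable scheduler $(\alpha_t,\beta_t)$. The scheduler satisfies $\alpha_0=\beta_1=0$, $\alpha_1=\beta_0=1$, and $\Lambda_t:=\alpha_t\dot\beta_t-\dot\alpha_t\beta_t\ne0$. Fix a grid $0=t_0<\dots<t_N=1$ with $\Delta t_i=t_{i+1}-t_i$. The controlled Euler step and the predicted final sample are

$$
\Psi_i(x,u):=x+v_{t_i}^\theta(x)\Delta t_i+u\,\Delta t_i,
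\qquad
\mathcal M_i(x):=\frac{\dot\beta_{t_i}x-\beta_{t_i}v_{t_i}^\theta(x)}{\Lambda_{t_i}}.
$$

We need only two consequences of these formulas:

$$
\Psi_i(x,u)-\Psi_i(x,0)=u\,\Delta t_i,
\qquad
\mathcal M_N(x)=x. \tag{1}
$$

## IV. Problem Formulation

Let $C$ be a terminal cost, $\mathcal S=\{x\mid h(x)\le0\}$ the feasible set, and $\lambda>0$ a regularization weight. All norms are Euclidean. Define

$$
l_i(u):=\frac\lambda2\|u\|^2\Delta t_i,
\qquad
c_i(x):=C(\mathcal M_i(x)),
\qquad
\widehat{\mathcal S}_i:=\{x\mid \mathcal M_i(x)\in\mathcal S\}.
$$

At step $i$, we call a control $u$ *admissible at $x$* if $\Psi_i(x,u)\in\widehat{\mathcal S}_{i+1}$. By (1), $c_N=C$ and $\widehat{\mathcal S}_N=\mathcal S$.

**Problem 1 (Full-horizon formulation).** Given $x_0$, minimize

$$
\mathcal J(x_0,u):=C(x_N)+\sum_{i=0}^{N-1}l_i(u_i)
$$

subject to $x_{i+1}=\Psi_i(x_i,u_i)$ for $0\le i<N$ and $x_N\in\mathcal S$.

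**Problem 2 (Receding-horizon formulation).** Given $x_0$, for $i=0,\dots,N-1$ choose

$$
u_i\in\underset{u\text{ admissible at }x_i}{\operatorname{argmin}}\ \big\{l_i(u)+c_{i+1}(\Psi_i(x_i,u))\big\} \tag{2}
$$

and set $x_{i+1}=\Psi_i(x_i,u_i)$. Ties may be broken arbitrarily.

**Remark 1.** These are Problems 2 and 3 of [1]. There, $\lambda$, $\mathcal M_i$, and the constant $L_i$ below are written $\lambda_{\mathrm{oc}}$, $\mathcal M_{t_i}^\theta$, and $L_{\mathcal M_x,i}$.

## V. Theoretical Analysis

This section states the assumptions and the theorem. The proof is given in Appendix A. We use the standing assumptions of [1, Section VI]: both problems are feasible, and the following hold.

- **(A1) Regularity.** The cost $C$ is $L_C$-Lipschitz on $\mathcal S$, and each $\mathcal M_i$ is $L_i$-Lipschitz on the region of interest. As in the proof in [1], the region for $\mathcal M_{i+1}$ includes the uncontrolled and the admissible successors of states in $\widehat{\mathcal S}_i$.
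- **(A2) Bounded admissible controls.** For $1\le i<N$, there is $\kappa_i\in(0,\infty)$ such that every $x\in\widehat{\mathcal S}_i$ has an admissible control of norm at most $\kappa_i$.
- **(A3) Optimal successors are not excluded.** For $0\le i<N$ and any $x$, Problem 1 restarted from $x$ at step $i$ has an optimal solution whose first control is admissible.

**Remark 2.** Assumption (A3) is made just before Proposition 3 of [1], and enters the original proof through that proposition. It is phrased there as requiring the minimizer of
$$
y\mapsto\frac{\lambda}{2\Delta t_i}\|y-\Psi_i(x,0)\|^2+V_{i+1}(y)
$$
to lie in $\widehat{\mathcal S}_{i+1}$, where $V_{i+1}(y)$ is the minimum remaining cost from $y$. This expression is the least cost of a restarted trajectory whose next state is $y$, so the two formulations agree. We do not require the minimizer to be unique.

For $1\le i<N$, put $a_i:=L_CL_{i+1}$ and define, as in [1],

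$$
\varepsilon_i:=\sup_{x\in\widehat{\mathcal S}_i}\big\|\mathcal M_{i+1}(\Psi_i(x,0))-\mathcal M_i(x)\big\|,
\qquad
\Gamma_i:=\max\Big\{\frac{a_i^2}{2\lambda},\ \frac\lambda2\kappa_i^2+a_i\kappa_i\Big\}.
$$

**Theorem 1.** *Assume (A1)–(A3). Let $u^{\mathrm{opt}}$ and $u^{\mathrm{mpc}}$ solve Problems 1 and 2, respectively, to global optimality from the same initial state $x_0$. Then*

$$
\begin{aligned}
0\le\mathcal J(x_0,u^{\mathrm{mpc}})-\mathcal J(x_0,u^{\mathrm{opt}})
&\le\sum_{i=1}^{N-1}\Big(2L_C\varepsilon_i+\frac{(a_i+\lambda\kappa_i)^2}{2\lambda}\Delta t_i\Big)\\
&\le2\sum_{i=1}^{N-1}\big(L_C\varepsilon_i+\Gamma_i\Delta t_i\big).
\end{aligned} \tag{3}
$$

The last expression is the bound of [1, Theorem 1].

**Remark 3.** The lower residual estimate in [1] applies the Lipschitz property of $C$ at the uncontrolled prediction $\mathcal M_{i+1}(\Psi_i(x,0))$, which need not lie in $\mathcal S$. Estimate (4) in our proof avoids this minor issue, because it evaluates $C$ only at points of $\mathcal S$.

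## VI. Examples

The following examples test the strength of Theorem 1 and play no part in its proof. Both use $d=1$, $x_0=0$, a uniform grid, and the scheduler $(\alpha_t,\beta_t)=(t,1-t)$. Thus $\mathcal M_i(x)=x+(1-t_i)v_{t_i}^\theta(x)$, and for $i<N$ we may specify the velocity at $t_i$ by specifying $\mathcal M_i$.

### A. The Factor 2 Is Optimal

Take $N=3$, $\mathcal S=\mathbb R$, $C(x)=x$, and $\rho\in(0,1)$. Set

$$
v_{t_0}^\theta=0,
\qquad
\mathcal M_1(x)=\max\Big\{-1,\ 1-\frac{3\lambda}{2\rho}x^2\Big\},
\qquad
\mathcal M_2=0.
$$

Then $v_{t_2}^\theta(x)=-3x$, so $x_3=u_2/3$ regardless of the earlier states. Hence $u^{\mathrm{opt}}=(0,0,-1/\lambda)$, and its tails solve the restarted problems. Every control is admissible, so (A3) holds.

With $q=3\lambda x_1^2/(2\rho)$, the first objective in (2) is $\rho q+\max\{-1,1-q\}$. It is minimized at $q=2$, so the first MPC control costs $2\rho$. The next two MPC controls are $0$ and $-1/\lambda$. The gap is therefore exactly $2\rho$.

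Assumptions (A1) and (A2) hold with $L_C=1$, $L_2=0$, $L_3=1$, and $\kappa_1=\kappa_2=1/\lambda$. Since $\varepsilon_1=1$ and $\varepsilon_2=0$,

$$
\sum_{i=1}^{2}\big(L_C\varepsilon_i+\Gamma_i\Delta t_i\big)=1+\frac{2}{3\lambda}.
$$

Letting $\rho\to1$ and $\lambda\to\infty$ shows that no smaller constant can replace the 2 in the last line of (3).

### B. Assumption (A3) Cannot Be Dropped

Take $N\ge2$, $v^\theta=0$, $C=0$, and $\mathcal S=[1,\infty)$, so that $\widehat{\mathcal S}_i=\mathcal S$ for every $i$. Problem 2 moves to $1$ in its first step and stays there, at cost $\lambda N/2$. By the Cauchy–Schwarz inequality, Problem 1 is solved by $u_i\equiv1$, at cost $\lambda/2$. The gap is $\lambda(N-1)/2$.

Assumptions (A1) and (A2) hold with $L_C=0$, $L_i=1$, and $\kappa_i=1/2$, and every $\varepsilon_i$ vanishes. The last expression in (3) is then less than $\lambda/4$, so the bound fails.

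## VII. Limitations and Future Work

Like the original theorem, Theorem 1 assumes exact minimization and covers only the MPC decomposition. The later fixed-point approximation in HardFlow is analyzed separately in [1, Theorem 3], and we do not revisit it.

Assumption (A3) is a substantial restriction. Section VI-B shows that without it, the loss can grow linearly in $N$ even when the prediction is exact. It would be useful to find schedules for tightening the proxy constraints that avoid this growth.

## VIII. Conclusion

The HardFlow suboptimality bound follows from comparing the running scores of the MPC trajectory and one optimal trajectory. This comparison replaces the value-function analysis, requires no additional assumption, and gives a slightly sharper estimate.

## Appendix A: Proof of Theorem 1

*Proof.* Let $1\le i<N$, let $x\in\widehat{\mathcal S}_i$, and let $u$ be admissible at $x$. Both $\mathcal M_i(x)$ and $\mathcal M_{i+1}(\Psi_i(x,u))$ lie in $\mathcal S$. By (A1), (1), and the triangle inequality through $\mathcal M_{i+1}(\Psi_i(x,0))$, their distance is at most $\varepsilon_i+L_{i+1}\|u\|\Delta t_i$. Hence

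$$
\big|c_{i+1}(\Psi_i(x,u))-c_i(x)\big|\le L_C\varepsilon_i+a_i\|u\|\Delta t_i. \tag{4}
$$

Let $(x_i,u_i)$ be the MPC trajectory, and let $(y_i,w_i)$ be an optimal trajectory from $y_0=x_0$ whose controls are all admissible. To obtain the latter, start with any optimal trajectory and, for $i=0,\dots,N-1$ in turn, replace its tail from step $i$ by the one supplied by (A3). Each replacement keeps the earlier steps and does not increase the cost. In particular, $x_i,y_i\in\widehat{\mathcal S}_i$ for all $i\ge1$.

For $1\le i\le N$, define

$$
D_i:=\Big[c_i(x_i)+\sum_{j<i}l_j(u_j)\Big]-\Big[c_i(y_i)+\sum_{j<i}l_j(w_j)\Big].
$$

Since $c_N=C$, the gap in (3) equals $D_N$. It is nonnegative because $x_N\in\mathcal S$ makes the MPC trajectory feasible for Problem 1. Also $D_1\le0$, because $w_0$ is a candidate in (2) at $i=0$.

For $1\le i<N$, use (A2) to pick $z_i$ admissible at $x_i$ with $\|z_i\|\le\kappa_i$. Comparing $u_i$ with $z_i$ in (2), and then applying (4) to each bracket, gives

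$$
\begin{aligned}
D_{i+1}-D_i
&\le\big[l_i(z_i)+c_{i+1}(\Psi_i(x_i,z_i))-c_i(x_i)\big]-\big[l_i(w_i)+c_{i+1}(y_{i+1})-c_i(y_i)\big]\\
&\le2L_C\varepsilon_i+\Big(\frac\lambda2\kappa_i^2+a_i\kappa_i+a_i\|w_i\|-\frac\lambda2\|w_i\|^2\Big)\Delta t_i\\
&\le2L_C\varepsilon_i+\Big(\frac\lambda2\kappa_i^2+a_i\kappa_i+\frac{a_i^2}{2\lambda}\Big)\Delta t_i,
\end{aligned}
$$

where the last step is $(a_i-\lambda\|w_i\|)^2\ge0$. The final coefficient of $\Delta t_i$ equals $(a_i+\lambda\kappa_i)^2/(2\lambda)$. It is the sum of the two entries in the maximum defining $\Gamma_i$, so it is at most $2\Gamma_i$. Summing over $i=1,\dots,N-1$ proves (3). ∎
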